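\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\defeq}{:=}
\newcommand{\Ocal}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}

\begin{document}

\title{A Short Proof of the Convergence and Complexity Bounds for\\
Central Finite-Difference Methods with Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence and complexity theorems of Bollapragada and Karamanli for five central finite-difference methods with adaptive sample sizes on nonconvex stochastic problems. The original analysis bounds the decrease and the sample size separately for each method, and imports bias and covariance estimates from other papers. We replace these ten calculations by one second-moment identity, one application of the Cauchy--Schwarz inequality and one Taylor estimate. The step sizes and sampling radii are unchanged, and no constant is worsened. In particular, we recover the iteration complexity $\Ocal(\epsilon^{-1})$ and the sample complexity $\Ocal(\epsilon^{-2})$. For Gaussian and sphere smoothing, the order of the sample complexity bound improves by a factor of the dimension.
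\end{abstract}

\section{Introduction}
\label{sec:intro}
The problem studied in this paper is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} F(x)=\E_\zeta[f(x,\zeta)],
\end{equation}
where $F$ is smooth but possibly nonconvex and $\zeta$ is a random variable. An algorithm may sample $\zeta$ and evaluate $f(\cdot,\zeta)$, but it has no access to derivatives.

Bollapragada and Karamanli \cite{BK} analyze the following scheme for \eqref{eq:problem}. Iteration $k$ draws a sample $S_k$ of realizations of $\zeta$ and a set of directions $T_k=\{u_1,\dots,u_N\}$. For a sampling radius $\nu>0$ and a scaling $\eta>0$, it forms
\begin{equation}\label{eq:estimator}
g_{\zeta,T_k}(x)\defeq\frac{\eta}{N}\sum_{j=1}^N\frac{f(x+\nu u_j,\zeta)-f(x-\nu u_j,\zeta)}{2\nu}\,u_j,
\qquad
g_{S_k,T_k}(x)\defeq\frac1{|S_k|}\sum_{\zeta\in S_k}g_{\zeta,T_k}(x),
\end{equation}
and, at a cost of $2N|S_k|$ function evaluations, takes the step
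\begin{equation}\label{eq:iter}
x_{k+1}=x_k-\alpha_k\,g_{S_k,T_k}(x_k).
\end{equation}

The five methods of \cite{BK} form two families. The \emph{orthogonal methods} use $\eta=d$ and draw $N\le d$ directions uniformly without replacement from an orthonormal basis. The basis is the canonical one for standard finite differences (cFD, where $N=d$) and for randomized coordinates (cRC). It is random, with any distribution, for randomized subspaces (cRS). The \emph{smoothing methods} draw $N$ independent directions. These are standard normal with $\eta=1$ for Gaussian smoothing (cGS), and uniform on the unit sphere with $\eta=d$ for sphere smoothing (cSS).

When $|S_k|$ is governed by a norm condition, each method converges sublinearly to a neighborhood of stationarity \cite[Theorem 1]{BK}, and reaches accuracy $\epsilon$ in $\Ocal(\epsilon^{-1})$ iterations and $\Ocal(\epsilon^{-2})$ evaluations \cite[Theorem 2]{BK}. We prove both theorems, with their constants, for all five methods together. The main observation is that the second moment of each estimator is bounded above \emph{and} below by the same factor times a quantity that involves only one direction. The norm condition compares two such moments, so this factor cancels, and with it all dependence on the number of directions and on how they are coupled.

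Earlier work and notation occupy the rest of Section~\ref{sec:intro}. Section~\ref{sec:prelim} contains the hypotheses and two elementary lemmas. The two theorems are proved in Section~\ref{sec:theory}, and Section~\ref{sec:final} closes with brief remarks.

\subsection{Literature Review}
The norm condition for choosing sample sizes was analyzed by Byrd et al.\ \cite{Byrd}. Bollapragada, Karamanli and Wild \cite{BKW} adapted it to forward-difference versions of the five methods on strongly convex problems. The nonconvex central-difference results appear in \cite{WSC} and \cite{BK}, and we know of no proof of them other than that of \cite{BK}. That proof has five cases for the expected decrease and five more for the sample size. It relies on a descent lemma from \cite{BKW}, and on bias bounds, covariance bounds and matrix moment formulas of Berahas et al.\ \cite{BCCS}. Without adaptive sampling, Ghadimi and Lan \cite{GL} had obtained the complexity $\Ocal(d\epsilon^{-2})$ for Gaussian smoothing.

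Our tools have precedents. Expansions of the second moment like the one in Lemma~\ref{lem:moment} are used by Duchi et al.\ \cite{Duchi} for independent directions, by Feng and Wang \cite{FW} for orthogonal directions, and by Rando et al.\ \cite{Rando} to compare the two. The inequality in that lemma is a form of Bessel's inequality. For linear functions, that is, in the limit $\nu\to0$, it is the lower bound of Ma and Huang \cite[Theorem 2.2]{MH}. The bias of the smoothing methods is handled by the integration by parts behind \cite{FKM,NS}, as in \cite{BCCS}. The descent step is the usual one for biased stochastic gradients \cite{AS,BKW}. What we add is the two-sided use of the moment identity, at a fixed radius $\nu$, inside the norm condition.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I$ for the identity matrix. The notation $\Ocal(\cdot)$ refers to $\epsilon\le1$. It suppresses the quantities $\theta$, $\beta_1$, $\beta_2$, $M_f/M_F$ and $F(x_0)-F^*$ introduced below, as do the orders for the two complexities in \cite[Table 2]{BK}.

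\section{Preliminaries}
\label{sec:prelim}
The following three assumptions are in force throughout. They are those of \cite{BK}, except that we do not need the gradients of the individual functions $f(\cdot,\zeta)$ to be Lipschitz.

\begin{assum}\label{as:smooth}
The functions $F$ and $f(\cdot,\zeta)$, for all $\zeta$, are of class $C^2$, and $F^*\defeq\inf F$ is finite. The maps $\nabla F$, $\nabla^2F$ and $\nabla^2f(\cdot,\zeta)$ are Lipschitz with positive constants $L_F$, $M_F$ and $M_f\ge M_F$, respectively.
\end{assum}

\begin{assum}\label{as:var}
For some $\beta_1,\beta_2\ge0$ and every $x\in\R^d$,
\[
\E_\zeta[\|\nabla f(x,\zeta)-\nabla F(x)\|^2]\le\beta_1\|\nabla F(x)\|^2+\beta_2 .
\]
\end{assum}

\begin{assum}\label{as:sample}
Once the size $|S_k|$ is chosen, the members of $S_k$ are drawn as independent copies of $\zeta$. These copies and $T_k$ are independent of each other and of the past.
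\end{assum}

The starting point $x_0$ is fixed. Let $\E_k$ denote expectation given the past, including $x_k$ and $|S_k|$. Put
\[
g_{T_k}(x_k)\defeq\E_\zeta[g_{\zeta,T_k}(x_k)],\qquad
g(x_k)\defeq\E_k[g_{T_k}(x_k)],\qquad
V_k\defeq\E_k\E_\zeta[\|g_{\zeta,T_k}(x_k)-g_{T_k}(x_k)\|^2].
\]
The sample sizes are required to obey the following rule.

\begin{cond}[Norm Condition {\cite[Condition 3]{BKW}}]\label{cond:norm}
For a fixed $\theta>0$,
\[
V_k/|S_k|\le\theta^2\,\E_k[\|g_{T_k}(x_k)\|^2].
\]
\end{cond}

We next record what is needed about a single direction. Let $u$ be a uniformly chosen member of $T_k$, and let $e\defeq u/\|u\|$. For every method, $e$ is independent of $\|u\|$, and
\begin{equation}\label{eq:direction}
\E[ee^T]=I/d,\qquad \eta\,\E[\|u\|^2]=d,\qquad \eta^2\E[\|u\|^4]=\sigma d^2,\qquad \eta^2\E[\|u\|^8]=\mu d,
\end{equation}
with $\sigma$ and $\mu$ as in Table~\ref{tbl:constants}. The first identity holds because $e$ is uniform on the sphere or a uniform member of an orthonormal basis. The others hold because $\E[\|u\|^{2i}]=d(d+2)\cdots(d+2i-2)$ for cGS, while $\|u\|=1$ for the remaining methods.

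\begin{table}[ht]
\centering
\def\arraystretch{1.4}
\caption{Constants of the five methods. In each row, $n\ge N$ and $n\ge\sigma d$.}
\label{tbl:constants}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Method & $\sigma$ & $\mu$ & $\tau$ & $n$ & $\bar\delta$\\ \hline
cFD, cRC, cRS & $1$ & $d$ & $0$ & $d$ & $\sqrt d\,M_F\nu^2/6$\\
cGS & $1+2/d$ & $(d+2)(d+4)(d+6)$ & $1-1/N$ & $N+4.5d$ & $dM_F\nu^2$\\
cSS & $1$ & $d$ & $1-1/N$ & $N+4.5d$ & $M_F\nu^2$\\ \hline
\end{tabular}
\end{table}

For a continuous function $h:\R^d\to\R$ of polynomial growth, define
\[
G(h)\defeq\frac\eta N\sum_{j=1}^Nh(u_j)u_j,\qquad
m(h)\defeq\E[G(h)]=\eta\,\E[h(u)u],\qquad
v(h)\defeq\frac{\eta^2}{d}\,\E[h(u)^2\|u\|^2].
\]
The joint distribution of the directions enters the analysis only through the next lemma.

\begin{lem}\label{lem:moment}
For every such $h$,
\[
\E[\|G(h)\|^2]=\frac dN\,v(h)+\tau\|m(h)\|^2
\qquad\text{and}\qquad
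\|m(h)\|^2\le v(h).
\]
Consequently, with $\rho\defeq d/N+\tau$,
\begin{equation}\label{eq:sandwich}
\rho\,\|m(h)\|^2\le\E[\|G(h)\|^2]\le\rho\,v(h).
\end{equation}
\end{lem}
\begin{proof}
Expand $\|G(h)\|^2$ and take expectations. The diagonal terms add up to $(d/N)v(h)$. Each of the $N(N-1)$ other terms is zero for orthogonal directions, and is $\|m(h)\|^2/N^2$ for independent directions. This gives the identity. Next,
\[
\|m(h)\|^2=\E\big[\eta h(u)\|u\|\cdot e^Tm(h)\big]\le\sqrt{d\,v(h)}\cdot\frac{\|m(h)\|}{\sqrt d},
\]
by the Cauchy--Schwarz inequality and $\E[ee^T]=I/d$. Hence $\|m(h)\|^2\le v(h)$.
\end{proof}

We apply the lemma to difference quotients. For a function $\phi$ and a fixed point $x$, let
\[
D\phi(w)\defeq\frac{\phi(x+\nu w)-\phi(x-\nu w)}{2\nu}.
\]
At $x=x_k$ we then have $g_{\zeta,T_k}(x_k)=G(Df(\cdot,\zeta))$, $g_{T_k}(x_k)=G(DF)$ and $g(x_k)=m(DF)$.

\begin{lem}\label{lem:taylor}
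If $\phi$ has an $M$-Lipschitz Hessian, then
\begin{equation}\label{eq:v}
v(D\phi)\le2\sigma\|\nabla\phi(x)\|^2+\frac{\mu M^2\nu^4}{18}.
\end{equation}
Moreover, $\|m(DF)-\nabla F(x)\|\le\bar\delta$.
\end{lem}
\begin{proof}
Write $D\phi=\ell+r$, where $\ell(w)\defeq w^T\nabla\phi(x)$. By \eqref{eq:direction}, $m(\ell)=\nabla\phi(x)$ and $v(\ell)=\sigma\|\nabla\phi(x)\|^2$. The remainder satisfies $r(0)=0$ and
\begin{align*}
\nabla r(w)&=\frac{\nabla\phi(x+\nu w)+\nabla\phi(x-\nu w)}2-\nabla\phi(x)\\
&=\frac\nu2\int_0^1\big[\nabla^2\phi(x+t\nu w)-\nabla^2\phi(x-t\nu w)\big]w\,dt .
\end{align*}
Therefore $\|\nabla r(w)\|\le M\nu^2\|w\|^2/2$, and integrating from $0$ to $w$ gives $|r(w)|\le M\nu^2\|w\|^3/6$. By \eqref{eq:direction}, $v(r)\le\mu M^2\nu^4/36$. Now \eqref{eq:v} follows from $v(\ell+r)\le2v(\ell)+2v(r)$.

For the last claim take $\phi=F$, so that $m(DF)-\nabla F(x)=m(r)$. For the orthogonal methods, Lemma~\ref{lem:moment} gives $\|m(r)\|^2\le v(r)\le\bar\delta^2$. For the smoothing methods, $m(r)=\E[\nabla r(w)]$. Here $w$ is standard normal for cGS, by integration by parts, and $w$ is uniform in the unit ball for cSS, by the divergence theorem (the area of the sphere is $d$ times the volume of the ball). In both cases $\|m(r)\|\le M_F\nu^2\,\E[\|w\|^2]/2\le\bar\delta$.
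\end{proof}

\section{Theoretical Results}
\label{sec:theory}
No further distinction between the methods is needed, except when reading off constants. Define
\begin{equation}\label{eq:alphachi}
\bar\alpha\defeq\frac{N}{4(1+\theta^2)L_F\,n},
\qquad
\chi\defeq\frac{\bar\delta^2}2+\frac{d\mu M_F^2\nu^4}{144\,n}.
\end{equation}

\subsection{Convergence Results}
The identity in Lemma~\ref{lem:moment} controls the progress made in one step.

\begin{lem}\label{lem:descent}
If $|S_k|$ satisfies Condition~\ref{cond:norm} and $0<\alpha_k\le\bar\alpha$, then
\[
\E_k[F(x_{k+1})]\le F(x_k)-\frac{\alpha_k}4\|\nabla F(x_k)\|^2+\alpha_k\chi .
\]
\end{lem}
\begin{proof}
Abbreviate $a=\nabla F(x_k)$ and $g=g(x_k)$. Assumption~\ref{as:sample} and Condition~\ref{cond:norm} give
\[
\E_k[\|g_{S_k,T_k}(x_k)\|^2]=\E_k[\|G(DF)\|^2]+V_k/|S_k|\le(1+\theta^2)\,\E_k[\|G(DF)\|^2].
\]
It follows that
\begin{align*}
\frac{\E_k[F(x_{k+1})]-F(x_k)}{\alpha_k}
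&\le-a^Tg+\frac N{8n}\,\E_k[\|G(DF)\|^2]\\
&=\frac{\|g-a\|^2-\|a\|^2-\|g\|^2}2+\frac{d\,v(DF)+N\tau\|g\|^2}{8n}\\
&\le\frac{\bar\delta^2-\|a\|^2}2+\frac{\sigma d}{4n}\|a\|^2+\frac{d\mu M_F^2\nu^4}{144\,n}
\ \le\ \chi-\frac{\|a\|^2}4,
\end{align*}
where the first inequality uses the Lipschitz continuity of $\nabla F$ and $\alpha_k\le\bar\alpha$, the equality uses Lemma~\ref{lem:moment}, the second inequality uses Lemma~\ref{lem:taylor} and $N\tau\le n$, and the last uses $\sigma d\le n$.
\end{proof}

Summing over the iterations, as in \cite{BK}, gives the first theorem.

\begin{thm}[Sublinear Convergence]\label{thm:conv}
Run \eqref{eq:iter} with $\alpha_k=\bar\alpha$ and with Condition~\ref{cond:norm} satisfied at every iteration. Then, for every integer $K\ge1$,
\begin{equation}\label{eq:conv}
\min_{0\le k<K}\E[\|\nabla F(x_k)\|^2]\le B_K\defeq\frac{4(F(x_0)-F^*)}{K\bar\alpha}+4\chi .
\end{equation}
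For every $p\in(0,1]$, the bound $\min_{0\le k<K}\|\nabla F(x_k)\|^2\le B_K/p$ holds with probability at least $1-p$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:descent}, $F\ge F^*$ and induction, each $F(x_k)$ is integrable. Taking expectations in that lemma and summing over $k<K$ gives
\[
\E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla F(x_k)\|^2\Big]\le B_K .
\]
A minimum is at most an average, so this proves \eqref{eq:conv}, and Markov's inequality proves the second claim.
\end{proof}

Theorem~\ref{thm:conv} contains \cite[Theorem 1]{BK}. The step size $\bar\alpha$ is exactly the one used there. In place of $\chi$, that theorem has the constant
\begin{equation}\label{eq:chibar}
\bar\chi=\frac{dM_F^2\nu^4}{48}\ \ \text{(orthogonal)},
\qquad
\bar\chi=\frac{(72N+216d)\bar\delta^2+d\mu M_F^2\nu^4}{96\,n}\ \ \text{(smoothing)},
\end{equation}
which is \cite[Table 1]{BK} in our notation. In the first case $\chi=\bar\chi$, since $\frac1{72}+\frac1{144}=\frac1{48}$. In the second case $\chi\le\bar\chi$, since $48n\le72N+216d$.

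\subsection{Complexity Results}
We now count iterations and function evaluations, with the following target.

\begin{definition}
An iterate $x_k$ is $\epsilon$-accurate if $\|\nabla F(x_k)\|^2\le\epsilon$. The index of the first such iterate is denoted by $k_\epsilon$, with $k_\epsilon=\infty$ if there is none.
\end{definition}

Condition~\ref{cond:norm} bounds $|S_k|$ only from below. As in \cite{BK}, we therefore take $|S_k|$ to be the smallest positive integer that satisfies it. This is where the factor $\rho$ in \eqref{eq:sandwich} cancels.

\begin{lem}\label{lem:size}
If $g(x_k)\ne0$, the smallest admissible sample size satisfies $|S_k|\le b_1+b_2/\|g(x_k)\|^2$, where
\begin{equation}\label{eq:b}
b_1\defeq1+\frac{4\sigma\beta_1}{\theta^2},
\qquad
b_2\defeq\frac{2\sigma\beta_2+4\sigma\beta_1\bar\delta^2+\frac29\mu M_f^2\nu^4}{\theta^2}.
\end{equation}
\end{lem}
\begin{proof}
The function $\phi_\zeta\defeq f(\cdot,\zeta)-F$ has a $2M_f$-Lipschitz Hessian, and $V_k=\E_\zeta\E_k[\|G(D\phi_\zeta)\|^2]$. Hence
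\[
\theta^2(|S_k|-1)\le\frac{V_k}{\E_k[\|G(DF)\|^2]}
\le\frac{\rho\,\E_\zeta[v(D\phi_\zeta)]}{\rho\,\|g(x_k)\|^2}
\le\frac{2\sigma\big(\beta_1\|\nabla F(x_k)\|^2+\beta_2\big)+\frac29\mu M_f^2\nu^4}{\|g(x_k)\|^2},
\]
where the first inequality is the minimality of $|S_k|$, the second uses both halves of \eqref{eq:sandwich}, and the third uses \eqref{eq:v} and Assumption~\ref{as:var}. Finally, $\|\nabla F(x_k)\|^2\le2\|g(x_k)\|^2+2\bar\delta^2$ by Lemma~\ref{lem:taylor}.
\end{proof}

\begin{thm}[Complexity]\label{thm:complexity}
Let $\epsilon>0$ and $p\in(0,1]$, and choose $\nu$ so that $\chi\le\epsilon p/8$. In the setting of Theorem~\ref{thm:conv}, use the smallest admissible sample sizes. Then, with probability at least $1-p$,
\[
k_\epsilon\le K_\epsilon\defeq\frac{8(F(x_0)-F^*)}{\epsilon p\,\bar\alpha}=\Ocal(\epsilon^{-1}).
\]
On every run, the number of function evaluations made until an $\epsilon$-accurate iterate is reached, or $\lfloor K_\epsilon\rfloor$ iterations are completed, satisfies
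\begin{equation}\label{eq:work}
W_\epsilon\defeq\sum_{0\le k<\min\{k_\epsilon,\lfloor K_\epsilon\rfloor\}}2N|S_k|
\le2NK_\epsilon\Big(b_1+\frac{4b_2}\epsilon\Big)=\Ocal(\epsilon^{-2}).
\end{equation}
The dependence on $d$, $N$, $L_F$ and $p$ is as shown in Table~\ref{tbl:complexity}.
\end{thm}
\begin{proof}
For $K=\lfloor K_\epsilon\rfloor+1$ we have $B_K/p\le\epsilon/2+\epsilon/2$, so the first claim follows from Theorem~\ref{thm:conv}. Next, $\bar\delta^2\le2\chi\le\epsilon/4$. For $k<k_\epsilon$ this gives $\|g(x_k)\|\ge\|\nabla F(x_k)\|-\bar\delta>\sqrt\epsilon/2$. Lemma~\ref{lem:size} then yields $|S_k|\le b_1+4b_2/\epsilon$, which proves the inequality in \eqref{eq:work}.

It remains to read off the orders. Since $\sigma\le3$ and $\bar\delta^2\le\epsilon/4$, \eqref{eq:alphachi} and \eqref{eq:b} give
\[
K_\epsilon=\Ocal\Big(\frac{L_F\,n}{\epsilon p\,N}\Big),
\qquad
W_\epsilon=\Ocal\Big(\frac{L_F\,n}{\epsilon^2p}\,(1+q)\Big),
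\qquad q\defeq\mu M_F^2\nu^4 .
\]
For the orthogonal methods, $q=48\chi\le6\epsilon p$. For the smoothing methods, Table~\ref{tbl:constants} shows that $q\le105\,d\,\bar\delta^2$. Thus $\chi\ge\frac q{210}\big(\frac1d+\frac dn\big)$, and so $q=\Ocal\big(\epsilon p\,dn/(N+d^2)\big)$. Substituting these bounds gives Table~\ref{tbl:complexity}.
\end{proof}

\begin{table}[ht]
\centering
\def\arraystretch{1.9}
\caption{Iteration and sample complexity bounds of Theorem~\ref{thm:complexity}. They agree with \cite[Table 2]{BK}, except that the lower right entry there is $d$ times larger.}
\label{tbl:complexity}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Method & $K_\epsilon$ & $W_\epsilon$\\ \hline
cFD ($N=d$), cRC, cRS & $\Ocal\big(\frac{L_F}{\epsilon p}\frac dN\big)$ & $\Ocal\big(\frac{L_Fd}{\epsilon^2p}\big)$\\
cGS, cSS & $\Ocal\big(\frac{L_F}{\epsilon p}\frac{N+d}N\big)$ & $\Ocal\big(\frac{L_F(N+d)}{\epsilon^2p}+\frac{L_F(N+d)^2d}{\epsilon(N+d^2)}\big)$\\ \hline
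\end{tabular}
\end{table}

Theorem~\ref{thm:complexity} contains \cite[Theorem 2]{BK}. The radius $\hat\nu$ prescribed there solves $\bar\chi=\epsilon p/8$, so it is admissible here because $\chi\le\bar\chi$. The value of $K_\epsilon$ is the same. To compare the remaining constants, increase $M_F$ to $M_f$ in the term $\bar\delta^2$ of \eqref{eq:b}. For the orthogonal methods, $b_1-1$ and $b_2$ then equal the values found in the proof of \cite[Lemma 2]{BK}. For the smoothing methods, they equal those values divided by $d$.

The sum displayed in \cite[Theorem 2]{BK} runs up to $K_\epsilon$. The accompanying text, however, counts the evaluations needed to reach accuracy $\epsilon$, and bounds sample sizes only before that time. We have made this stopping explicit in \eqref{eq:work}, and it cannot be dropped. For cFD with $d=1$, $f(x,\zeta)=x^2/2+\zeta x$ and a uniform sign $\zeta$, Condition~\ref{cond:norm} forces $|S_0|\ge(\theta x_0)^{-2}$, which is unbounded as $x_0\to0$.

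\section{Final Remarks}
\label{sec:final}
Both theorems of \cite{BK} follow from the moment identity of Lemma~\ref{lem:moment}, its Cauchy--Schwarz companion and the Taylor estimate of Lemma~\ref{lem:taylor}. No covariance bound is required, and the only higher moments that appear are those of the scalar $\|u\|$. The argument also explains the extra factor $d$ in the earlier bounds for the smoothing methods. There, the right-hand side of the norm condition is estimated by Jensen's inequality, which amounts to replacing $\rho$ by $1$ on the left of \eqref{eq:sandwich}. When $\rho$ is kept on both sides, all five methods have sample complexity $\Ocal(L_Fd/(\epsilon^2p))$ for every $N\le d$. Like the analysis in \cite{BK}, ours concerns the exact norm condition and does not cover the sampled test used in practice. Since the algorithm is unchanged, we refer to \cite{BK} for numerical experiments.

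\end{document}
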